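# EXPOSED FACES AND PSEUDOCONVEXITY IN NONDIFFERENTIABLE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We consider quasidifferentiable programs with a cone constraint in a Banach space, whose scalarizations by a generating set of the dual cone are pseudoconvex. The minimal face form of the Kuhn-Tucker theorem holds for all such programs, with no constraint qualification, if and only if the generating set exposes the faces of the cone. Otherwise it fails for a cubic constraint in one variable, and two smooth programs with the same minimal face and the same Taylor series can differ as to optimality. For analytic constraints in finite dimensions we obtain a substitute involving derivatives of odd order, with a sharp bound on the number of higher order terms.

## 1. Introduction

Consider the minimization of $f(x)$ subject to $-g(x)\in S$, where $S$ is a convex cone. For convex programs with finite dimensional range, Borwein and Wolkowicz [3] showed that no constraint qualification is needed once $S$ is replaced by the smallest face $E$ containing the feasible values of $-g$. The multiplier lies in the dual cone of $E$, and $x$ ranges over $g^{-1}(E-S)$. Their theorem holds for every cone.

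Craven, Glover and Zlobec [5], building on [4], assumed only that $vg$ is pseudoconvex for each $v$ in a generating set $H$ of the dual cone. Glover [8, Theorem 4.8] carried their result over to quasidifferentiable functions. These theorems attach a multiplier to a weak\* compact set $Q\subset H$ of constraints that do not vanish identically on the feasible set. All other constraints remain in an abstract set $D(Q)$. Even for $2\times2$ semidefinite constraints, $D(Q)$ may equal the feasible set for every $Q$ (Remark 4.2). It is therefore natural to ask whether $Q$ can be eliminated, so that the minimal face theorem is recovered.

We determine exactly when this is possible for a Banach range space: it is necessary and sufficient that $H$ expose the faces of $S$ (Corollary 4.4). With $H$ the whole dual cone, the improvement thus holds for semidefinite constraints and fails for copositive and exponential cone constraints. The convex theory does not distinguish these cases. Where the improvement fails, derivatives of all orders do not suffice to repair it for smooth constraints (Theorem 4.3). For analytic constraints in finite dimensions they do suffice, and at most $\frac12\dim E$ terms of order greater than one are needed (Theorem 4.7). This bound is attained.

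Facial reduction for nonconvex programs has also been obtained by Andreani, Haeser, Mito and Ramírez [2], for smooth data and reducible cones in finite dimensions. They require a constant rank constraint qualification, whereas our condition concerns only $S$ and $H$. Section 3 contains the results on faces that we need, and section 4 the optimality conditions and examples.

## 2. Notation

Let $X$ be a normed space, $X_0\subset X$ an open convex set, $Y$ a Banach space with dual $Y'$, and $S\subset Y$ a closed convex cone. For $A\subset Y$ put $A^*=\{\lambda\in Y':\lambda\ge0\text{ on }A\}$. We fix a *generating set* $H\subset S^*$, meaning that
$$S=\{y\in Y:(\forall v\in H)\ v(y)\ge0\}.$$
The generating sets of [8] have this property. Composition is denoted by juxtaposition, and functionals on subspaces are extended to $Y$ when convenient.

A *face* of $S$ is a convex subcone $G$ such that $y,z\in S$ and $y+z\in G$ imply $y,z\in G$. Then $S\cap\operatorname{span}G=G$. The smallest face containing $p\in S$ is
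$$S(p)=\{q\in S: kp-q\in S\text{ for some }k>0\}.$$
If $w\in\operatorname{span}S(p)$, then $kp\pm w\in S(p)$ for large $k$.

We write $\operatorname{ri}G$ for the interior of $G$ in $\operatorname{span}G$. We call $G$ *solid* if $\operatorname{span}G$ is closed and $\operatorname{ri}G\ne\emptyset$. For a solid face, $p\in\operatorname{ri}G$ if and only if $G=S(p)$. In finite dimensions all faces are solid.

DEFINITION 2.1. The set $H$ *exposes the faces of* $S$ if, for every $p\in S$,
$$S(p)=\{q\in S: v(q)=0\text{ whenever }v\in H\text{ and }v(p)=0\}.\tag{1}$$

The inclusion $\subset$ always holds. If $Y$ is finite dimensional and $S^*$ consists of the nonnegative combinations of members of $H$, then (1) says that $S$ is facially exposed in the usual sense.

Let $D^+$ denote the upper right Dini derivative. A function $h:X_0\to R$ is *pseudoconvex* (PCX) if $h(x)<h(b)$ implies $D^+h(b,x-b)<0$. It is *quasiconvex* (QCX) if its sublevel sets are convex.

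We call $g:X_0\to Y$ *$H$-pseudoconvex* if $vg$ is PCX for each $v\in H$ and $\lambda g$ is continuous on line segments for each $\lambda\in Y'$. The continuity is automatic for the weakly directionally differentiable maps of [8]. Throughout we put $\gamma=-g$.

A PCX function that is continuous on segments is quasiconvex and strictly quasiconvex (Diewert [7]; see [8, Theorem 3.6(ii)]). For an $H$-pseudoconvex $g$ this means that, for $v\in H$ and $0<\theta<1$,
$$v\gamma(\theta x+(1-\theta)x')\ge\min\{v\gamma(x),v\gamma(x')\},\quad\text{strictly if }v\gamma(x)\ne v\gamma(x').\tag{2}$$

As in [8], $f:X_0\to R$ is *quasidifferentiable* at $a$ if its directional derivative $f'(a,\cdot)$ is the support function of a non-empty weak\* compact convex set $\tilde\partial f(a)$. The map $g$ is *$S^*$-quasidifferentiable* at $a$ if its directional derivatives $g'(a,d)$ exist as weak limits and $vg$ is quasidifferentiable at $a$ for each $v\in S^*$.

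Our program is

(P) Minimize $f(x)$ over $x\in X_0$ subject to $-g(x)\in S$.

Its feasible set $F$ is assumed non-empty. Let $E$ be the smallest face of $S$ containing $\gamma(F)$, and let
$$M=\{x\in X_0:g(x)\in\operatorname{span}E\}.$$
The set $F$ is convex whenever $vg$ is QCX for all $v\in H$.

## 3. Faces and generalized convexity

We first show that condition (1) supplies the interior points needed for separation, even in infinite dimensions. The category argument is modelled on the classical one for non-support points (see Phelps [11]).

LEMMA 3.1. *Suppose $H$ exposes the faces of $S$. Then every face of $S$ is solid. The smallest face containing a non-empty set $A\subset S$ has the form $S(y_1+\dots+y_m)$ with $y_j\in A$.*

Proof. First let $G=S(p)$, which is closed by (1). Put
$$U_n=\{y\in G:\operatorname{dist}(y-\delta p,S)<\delta/n\text{ for some }\delta>0\}.$$
This set is open in $G$. It is dense, since it contains $G+\delta p$ for every $\delta>0$.

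Let $y\in\bigcap_nU_n$. If $v\in H$ and $v(y)=0$, then $v(p)\le\|v\|/n$ for every $n$, so $v(p)=0$. By (1), $p\in S(y)$. Hence $y$ lies in one of the closed sets $G_k=G\cap(p/k+S)$, $k=1,2,\dots$. By Baire's theorem there are $k$, $y_0\in G$ and $\varepsilon>0$ such that
$$y\in G,\ \|y-y_0\|<\varepsilon\ \Rightarrow\ y\in G_k.$$

Let $w\in\operatorname{span}G$ with $\|w\|<\varepsilon$, and let $t$ be the largest number in $[0,1]$ with $y=y_0+tw\in G$. Then $y-p/k\in G$. Also $p/k+\eta w\in G$ for small $\eta>0$, so $y+\eta w\in G$. This forces $t=1$.

Thus $y_0+w\in G$. Since $G$ is closed, the same holds for all $w$ of norm less than $\varepsilon$ in the closure of $\operatorname{span}G$. Therefore $G$ is solid.

Suppose next that the assertion about $A$ fails. Choose $y_n\in A$ with $y_{n+1}\notin S(y_1+\dots+y_n)$, and $c_n>0$ with $\sum c_n\|y_n\|<\infty$. The partial sums $\sigma_n$ of $\sigma=\sum c_ny_n$ lie in $S(\sigma)$ and converge to $\sigma\in\operatorname{ri}S(\sigma)$. For large $n$ we obtain
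$$y_{n+1}\in S(\sigma)=S(\sigma_n)=S(y_1+\dots+y_n),$$
a contradiction. In particular every face has the form $S(p)$, and so is solid. □

For a solid face $G$, fix $y_G\in\operatorname{ri}G$. Let $H_G$ be the weak\* closure, in $(\operatorname{span}G)'$, of the restrictions of the functionals $v/v(y_G)$, where $v\in H$ and $v(y_G)>0$.

The members of $H_G$ are nonnegative on $G$ and equal to 1 at the interior point $y_G$. Hence $H_G$ is bounded and weak\* compact. The remaining members of $H$ vanish on $G$, so
$$G=\{z\in\operatorname{span}G:(\forall\lambda\in H_G)\ \lambda(z)\ge0\}.$$
Quasiconvexity is preserved by pointwise limits. It therefore passes from the functions $vg$ to the functions $\lambda g$, $\lambda\in H_G$, on any convex set that $g$ maps into $\operatorname{span}G$. Pseudoconvexity need not pass to the limit, and this is the main difficulty.

LEMMA 3.2. *Let $vg$ be QCX for each $v\in H$, and let $G$ be a solid face. Let $b\in F$ and $x\in X_0$ satisfy $g([b,x])\subset\operatorname{span}G$. Suppose that for each $\lambda\in H_G$ there is a $t\in(0,1]$ with $\lambda\gamma(b+t(x-b))>0$. Then $b+t(x-b)\in F$ for all small $t>0$.*

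Proof. Write $c(t)=\gamma(b+t(x-b))$. The open sets $\{\lambda:\lambda c(t)>0\}$, $0<t\le1$, cover $H_G$. Take a finite subcover, indexed by $t_1,\dots,t_m$. For $0<t\le\min t_j$ and $\lambda\in H_G$, a suitable $j$ gives
$$\lambda c(t)\ge\min\{\lambda c(0),\lambda c(t_j)\}\ge0.$$
Hence $c(t)\in G$. □

LEMMA 3.3. *Suppose every face of $S$ is solid, $vg$ is QCX for each $v\in H$, and $\lambda g$ is continuous on segments for each $\lambda\in Y'$. Let $\bar x\in F$ satisfy $e=\gamma(\bar x)\in\operatorname{ri}E$. Then*
$$M_1=g^{-1}(E-S)=\{x\in X_0:\gamma(x)+ke\in S\text{ for some }k\ge0\}$$
*is convex and contains $M$. For each $x\in M_1$ we have $\bar x+t(x-\bar x)\in F$ for all small $t>0$.*

Proof. The second description of $M_1$ and the inclusion $M\subset M_1$ follow from $E=S(e)$. The sets $\{x:\gamma(x)+ke\in S\}$ increase with $k$ and are convex by quasiconvexity. So $M_1$ is convex.

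Let $\gamma(x)+ke\in S$ and put $c(t)=\gamma(\bar x+t(x-\bar x))$. Then $c(t)+ke\in S$ for $0\le t\le1$. Let $G$ be the smallest face containing all these points. It contains $e$, so $c(t)\in\operatorname{span}G$. For $\lambda\in H_G$ there are two cases.

(a) $\lambda(e)>0$. Then $\lambda c(t)>0$ for small $t>0$, by continuity.

(b) $\lambda(e)=0$. Since $G\cap\ker\lambda$ is a smaller face than $G$, we have $\lambda c(t)=\lambda(c(t)+ke)>0$ for some $t$. Here $t\ne0$, because $c(0)=e$.

Lemma 3.2 now applies. □

THEOREM 3.4. *Suppose $H$ exposes the faces of $S$ and $g$ is $H$-pseudoconvex. Then:*

*(i) there is an $\bar x\in F$ with $\gamma(\bar x)\in\operatorname{ri}E$;*

*(ii) $M$ is convex and equals $g^{-1}(E-S)$;*

*(iii) if $g$ has weak directional derivatives at $a\in F$, there is an $\hat x\in F$ with*
$$\gamma(a)+\gamma'(a,\hat x-a)\in\operatorname{ri}E.$$

Proof. (i) By Lemma 3.1, $E=S(\gamma(x_1)+\dots+\gamma(x_m))$ for some $x_j\in F$. We use the familiar device of averaging (compare [4], [5]) and let $\bar x\in F$ be the mean of the $x_j$.

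If $v\in H$ and $v\gamma(x_j)>0$ for some $j$, then $v\gamma(\bar x)>0$. For $m>1$ this follows from (2), applied to $x_j$ and the mean of the other points. By (1), each $\gamma(x_j)$ lies in $S(\gamma(\bar x))$. Hence $e=\gamma(\bar x)$ satisfies $S(e)=E$, so $e\in\operatorname{ri}E$.

(ii) By Lemma 3.3 it suffices to prove $M_1\subset M$. Let $\gamma(x)+ke\in S$. The same lemma gives $z=\bar x+t(x-\bar x)\in F$ with $0<t<1$.

Let $v\in H$ and $v(e)=0$. Then $v\gamma(\bar x)=v\gamma(z)=0$ and $v\gamma(x)\ge0$. The strict inequality in (2) excludes $v\gamma(x)>0$. Thus $v(\gamma(x)+ke)=0$. By (1), $\gamma(x)+ke\in E$, so $x\in M$.

(iii) Put $s=\gamma(a)$ and $w=\gamma'(a,\bar x-a)$. Since $[a,\bar x]\subset F$ and $\operatorname{span}E$ is weakly closed, $w\in\operatorname{span}E$. Choose $k\ge0$ with $w+ke\in E$, and put
$$y=w+(k+1)s.$$
For $v\in H$ there are two cases.

(a) $v(s)<v(e)$. Then $vg(\bar x)<vg(a)$, and pseudoconvexity gives $v(w)>0$. Hence $v(y)>0$.

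(b) $v(s)\ge v(e)$. Then $v(y)\ge-kv(e)+(k+1)v(e)=v(e)$.

It follows that $y\in S\cap\operatorname{span}E=E$, and that $v(y)=0$ implies $v(e)=0$. By (1), $e\in S(y)$, so $y\in\operatorname{ri}E$. Take $\hat x=a+(\bar x-a)/(k+1)$. □

## 4. Applications in mathematical programming

### (A) The minimal face theorem

THEOREM 4.1. *Suppose $H$ exposes the faces of $S$ and $g$ is $H$-pseudoconvex. At $a\in F$, let $f$ be quasidifferentiable and $g$ be $S^*$-quasidifferentiable. If $a$ is a local minimum of (P), there is a $\lambda\in E^*$ such that*
$$\lambda g(a)=0,\qquad(\forall x\in M)\quad f'(a,x-a)+\lambda g'(a,x-a)\ge0.\tag{3}$$
*Conversely, if $f$ is PCX and (3) holds for some $\lambda\in E^*$, then $a$ is a global minimum.*

Proof. Put $Z=\operatorname{span}E$ and $l(x)=\gamma(a)+\gamma'(a,x-a)$. Since $M$ is convex and $Z$ is closed, $l(M)\subset Z$. The functions $(vg)'(a,\cdot)$, $v\in S^*$, are sublinear. Hence, for $x,x'\in M$ and $0<\theta<1$,
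$$l(\theta x+(1-\theta)x')-\theta l(x)-(1-\theta)l(x')\in S\cap Z=E.$$
Consequently the non-empty open set
$$W=\{(\rho,z)\in R\times Z:\ \rho>f'(a,x-a)\text{ and }l(x)-z\in\operatorname{ri}E\text{ for some }x\in M\}$$
is convex.

Suppose $x\in M$ and $l(x)\in\operatorname{ri}E$. For each $\nu\in H_E$,
$$\nu\gamma(a+t(x-a))=(1-t)\nu\gamma(a)+t\,\nu l(x)+o(t),$$
which is positive for small $t>0$. By Lemma 3.2, $x-a$ is a feasible direction, so $f'(a,x-a)\ge0$. This shows that $(0,0)\notin W$.

By separation there is a nonzero $(\mu,\lambda)\in R\times Z'$ with $\mu\rho-\lambda(z)\ge0$ on $W$. It follows that $\mu\ge0$, that $\lambda\ge0$ on $E$, and that
$$(\forall x\in M)\quad\mu f'(a,x-a)\ge\lambda l(x).$$
If $\mu=0$, then $\lambda\ne0$ and $\lambda l(\hat x)\le0$, contrary to Theorem 3.4(iii). So we may take $\mu=1$. Setting $x=a$ gives $\lambda\gamma(a)=0$, and (3) follows.

For the converse let $x\in F$. On $[a,x]$ we have $\lambda g\le0=\lambda g(a)$, so $\lambda g'(a,x-a)\le0$. By (3), $f'(a,x-a)\ge0$, and hence $f(x)\ge f(a)$. □

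REMARK 4.2. In [8, Theorem 4.8] the role of $M$ is played by
$$D(Q)=\{x\in X_0:(\forall v\in H\setminus Q)\ vg(x)\le0\},$$
where $Q$ is a weak\* compact subset of $H^<=\{v\in H:vg\not\equiv0\text{ on }F\}$. Under our hypotheses $D(Q)\subset M$ for every $Q$. Indeed, on $Q$ the numbers $v(e)$ are bounded away from zero and the numbers $v\gamma(x)$ are bounded. Thus $x\in D(Q)$ implies $\gamma(x)+ke\in S$ for large $k$.

The inclusion can be strict for every $Q$. Let $S$ be the cone of positive semidefinite $2\times2$ matrices. Let $H$ consist of the maps $y\mapsto u^Tyu$ with $|u|=1$, and let $g(t)=-\operatorname{diag}(t+t^3,0)$. Every $Q$ omits some $u$ with $u_1\ne0$. So $D(Q)=F=[0,\infty)$, while $M=R$.

If $E^*=S^*+E^\perp$, the multiplier in (3) can be taken in $S^*$. Finite dimensional cones with this property for every face are called *nice*. They are facially exposed (Pataki [10]), but the converse is false (Roshchina [12]).

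Completeness of $Y$ cannot be omitted. Let $X=Y$ be the finitely supported sequences with the $\ell^2$ norm, $S$ the nonnegative cone, and $H$ the coordinate functionals. Then (1) holds. For $g(x)=-(x_n/n)$, $f(x)=\sum x_n/n$ and $a=0$, condition (3) forces $\lambda(y)=\sum y_n$, which is not continuous.

### (B) Cones with a face that is not exposed

The next result shows that hypothesis (1) cannot be weakened for any pair $(S,H)$.

THEOREM 4.3. *Suppose $H$ does not expose the faces of $S$. Let $X_0=R$, $f(t)=t$ and $a=0$.*

*(i) There is an $H$-pseudoconvex cubic polynomial $g$ for which $a$ is the minimum of (P), yet no linear functional $\lambda$ on $Y$ satisfies (3). This remains so when $\lambda$ is required to be neither positive nor continuous.*

*(ii) There are $H$-pseudoconvex $C^\infty$ maps $g_1,g_2$ with the same face $E$, the same set $M$ and the same Taylor series at $a$, such that $a$ is the global minimum for $g_1$ but is not a local minimum for $g_2$.*

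Proof. Since (1) fails, there are $p,q\in S$ with $q\notin S(p)$ such that every $v\in H$ vanishing at $p$ also vanishes at $q$. Let $\psi$ be a smooth nondecreasing function with $\psi(0)=\psi'(0)=0$ and $\psi(t)>0$ for $t>0$. Define
$$g_\psi(t)=-(1+t)p-\psi(t)q.\tag{4}$$
Let $v\in H$. If $v(p)>0$, the derivative of $vg_\psi$ is everywhere negative. If $v(p)=0$, then $vg_\psi\equiv0$. Thus $g_\psi$ is $H$-pseudoconvex.

Every $t\ge0$ is feasible. The vector $-g_\psi(1)$ generates the face $S(p+q)$, and all values of $g_\psi$ lie in the span of this face. So $E=S(p+q)$ and $M=R$.

If $\psi(t)<0$ then $t$ is infeasible, since $(1+t)p-|\psi(t)|q\in S$ would imply $q\in S(p)$.

(i) Take $\psi(t)=t^3$. Then $F=[0,\infty)$, so $a$ is the minimum. Since $g_\psi'(0)=g_\psi(0)$, the equation $\lambda g_\psi(0)=0$ reduces (3) to the false statement that $t\ge0$ for all $t\in R$.

(ii) Take $\psi_1(t)=\operatorname{sgn}(t)\exp(-1/t^2)$, with $\psi_1(0)=0$, and $\psi_2=\max\{\psi_1,0\}$. All derivatives of both functions vanish at 0. The first feasible set is $[0,\infty)$, while the second contains $[-1,\infty)$. □

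COROLLARY 4.4. *Let $S$ be a closed convex cone in a Banach space, with generating set $H$. The following are equivalent:*

*(a) $H$ exposes the faces of $S$.*

*(b) For every program (P) with $g$ $H$-pseudoconvex, (3) holds for some $\lambda\in E^*$ at each local minimum where $f$ is quasidifferentiable and $g$ is $S^*$-quasidifferentiable.*

*(c) Statement (b) holds when $X_0=R$, $f(t)=t$ and $g$ is a polynomial of degree at most three.*

Proof. Theorem 4.1 gives (a) ⇒ (b), and (c) is a special case of (b). Theorem 4.3(i) gives (c) ⇒ (a). □

REMARK 4.5. When (a) fails, Theorem 4.3(ii) excludes every necessary and sufficient optimality test that uses only $S$, $H$, $f$, $E$, $M$ and the Taylor series of $g$ at $a$.

With $H=S^*$, condition (a) holds for polyhedral and semidefinite cones, and for the second order cone over any Hilbert space. It fails for every $H$ in the following cases. The unexposed faces in the first two are known ([6], [9]).

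- *Copositive $2\times2$ matrices.* Take $p=\begin{pmatrix}1&0\\0&0\end{pmatrix}$ and $q=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The dual cone consists of sums of maps $y\mapsto u^Tyu$ with $u\ge0$. Such a map takes the values $u_1^2$ at $p$ and $2u_1u_2$ at $q$. Here $S(p+q)=R_+p+R_+q$.
- *The exponential cone* $\operatorname{cl}\{(x,y,z):y>0,\ z\ge y\exp(x/y)\}$. Take $p=(0,0,1)$ and $q=(-1,0,0)$.
- *The nonnegative cone of $\ell^2$.* Take $p=(n^{-2})$ and $q=(n^{-1})$.

### (C) Analytic programs

We now let $X$ and $Y$ be finite dimensional and drop hypothesis (1). We show that the obstruction in Theorem 4.3(ii) disappears for analytic constraints. The polynomial step in the next lemma is a case of the known structure of quasiconvex polynomials of odd degree (Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1]).

LEMMA 4.6. *Let $h$ be real analytic and QCX on an open convex subset of a Euclidean space, and negative somewhere. If $h(b)=0$, then*
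$$h(b+d)=\xi(d)^k+o(|d|^k)$$
*for an odd integer $k$ and a linear functional $\xi\ne0$. Moreover $\xi(x-b)<0$ whenever $h(x)<0$. The only unit functional that is nonpositive on $\{x-b:h(x)<0\}$ is $\xi/|\xi|$.*

Proof. Let $P$, of degree $k\ge1$, be the first nonzero term in the Taylor series at $b$. It is QCX, being the limit of $t^{-k}h(b+t\,\cdot)$ as $t\downarrow0$.

If $h(x)<0$, then $h\le0$ on $[b,x]$, so $P(x-b)\le0$. Thus $P\le0$ on a non-empty open set, and $P(d)<0$ for some $d$. If $k$ were even we would have $P(\pm d)<0=P(0)$, contrary to quasiconvexity. So $k$ is odd.

The sets $\{P<1\}$ and $\{P\ge1\}=-\{P\le-1\}$ are non-empty, convex and complementary. The first is open and contains 0, so it is a half-space $\{\xi<1\}$. Homogeneity gives $\max\{P,0\}=\max\{\xi,0\}^k$, and oddness gives $P=\xi^k$.

Since $\xi\le0$ on the open set $\{x-b:h(x)<0\}$, it is negative there. Finally, $\xi(d)<0$ implies $h(b+td)<0$ for small $t>0$. So a functional that is nonpositive on that open set is nonpositive on $\{\xi<0\}$, and belongs to $R_+\xi$. □

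THEOREM 4.7. *Let $X$ and $Y$ be finite dimensional, $g$ real analytic, and $vg$ QCX for each $v\in H$. Let $f$ be quasidifferentiable at $a\in F$, and put $L=\operatorname{span}(F-a)$.*

*(i) $M=X_0\cap(a+L)$.*

*(ii) If $a$ is a local minimum, there are $\lambda_i\in E^*$, odd integers $k_i$ and linearly independent $\xi_i\in L'$, for $i=1,\dots,r$ with $r\ge0$, such that for $d\in L$*
$$\lambda_ig(a+d)=\xi_i(d)^{k_i}+o(|d|^{k_i}),\qquad f'(a,d)+\sum_{i=1}^r\xi_i(d)\ge0.\tag{5}$$
*If $f$ is PCX, these conditions are also sufficient for a global minimum.*

*(iii) If $g$ is $H$-pseudoconvex, the terms in (ii) can be chosen so that at most $\frac12\dim E$ of the $k_i$ exceed 1.*

Proof. (i) The convex set $F$ has an interior point $\bar x$ relative to $U=X_0\cap(a+L)$. By analyticity $g(U)\subset\operatorname{span}E$, so $U\subset M$.

For $\lambda\in H_E$ put $h_\lambda=\lambda g|_U$. This function is analytic and QCX, and it is nonpositive on $F$. It does not vanish identically on $F$, by the minimality of $E$. By Lemma 4.6 none of its zeros is a local maximum, so $h_\lambda(\bar x)<0$. Since $H_E$ is compact, $\gamma(\bar x)\in\operatorname{ri}E$. Lemma 3.3 now gives $M\subset a+L$.

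(ii) Let $A=\{\lambda\in H_E:h_\lambda(a)=0\}$. For $\lambda\in A$, let $\eta_\lambda\in L'$ be the unit functional that Lemma 4.6 assigns to $h_\lambda$ at $a$. We shall use the following fact twice.

(∗) *Suppose $\lambda_n\in H_E$ and $\lambda_n\to\lambda\in A$. Let $\eta_n\in L'$ be unit functionals with $\eta_n(x-a)\le0$ whenever $h_{\lambda_n}(x)<h_{\lambda_n}(a)$. Then $\eta_n\to\eta_\lambda$.*

Indeed, if $h_\lambda(x)<0$ then $h_{\lambda_n}(x)<h_{\lambda_n}(a)$ for large $n$. Every cluster point of $(\eta_n)$ is therefore nonpositive at $x-a$, and so equals $\eta_\lambda$ by Lemma 4.6.

By (∗), the map $\lambda\mapsto\eta_\lambda$ is continuous on $A$, so $K=\{\eta_\lambda:\lambda\in A\}$ is compact. Each member of $K$ is negative at $\bar x-a$.

Suppose $d\in L$ and $\eta(d)<0$ for all $\eta\in K$. Then each $\lambda\in H_E$ has $h_\lambda(a+td)<0$ for small $t>0$. By Lemma 3.2, $d$ is a feasible direction, so $f'(a,d)\ge0$. Hence 0 cannot be strictly separated from the compact set $\operatorname{co}(\tilde\partial f(a)|_L\cup K)$, and therefore belongs to it.

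Since $0\notin\operatorname{co}K$, there is a $w\in\tilde\partial f(a)|_L$ such that $-w$ is a nonnegative combination of members of $K$. By Carathéodory's theorem, $-w=\sum_{i=1}^r\xi_i$, where the $\xi_i$ are linearly independent and each is a positive multiple of some $\eta_{\lambda_i}$. Multiplying each $\lambda_i$ by a suitable positive number gives (5).

Conversely, assume (5) and let $x\in F$. Since $\lambda_ig\le0$ on $[a,x]$ and $k_i$ is odd, $\xi_i(x-a)\le0$. Hence $f'(a,x-a)\ge0$, and $f(x)\ge f(a)$ if $f$ is PCX.

(iii) Define $T:(\operatorname{span}E)'\to L'$ by $T\lambda=\lambda g'(a,\cdot)|_L$. Each $\lambda\in A$ is a limit of functionals $\lambda_n\in H_E$ that are positive multiples of restrictions of members of $H$. For large $n$ we have $h_{\lambda_n}(\bar x)<h_{\lambda_n}(a)$. By pseudoconvexity, $T\lambda_n\ne0$ and $\eta_n=T\lambda_n/|T\lambda_n|$ satisfies the hypothesis of (∗). So $\eta_\lambda$ lies in the range of $T$, and $r\le\operatorname{rank}T$.

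The $\lambda_i$ with $k_i>1$ lie in $\ker T$. They are linearly independent. Otherwise the terms of lowest order in a relation $\sum\alpha_i\lambda_ig|_U=0$ would give a nontrivial linear relation among the $k$th powers of independent linear forms, which is impossible. Their number is therefore at most
$$\min\{\operatorname{rank}T,\dim\ker T\}\le\tfrac12\dim E.\qquad\square$$

REMARK 4.8. If $g$ is a polynomial then $k_i\le\deg g$. When $\deg g\le2$, every $k_i$ equals 1, and (3) holds with $\lambda=\sum\lambda_i$ whatever the cone. So in finite dimensions three is the least possible degree of a counterexample to (3).

The bound in (iii) is attained, and the orders can be prescribed. Let $S$ be the product of $m$ copies of the copositive cone of Remark 4.5, and let $H$ be the union of the dual cones of the factors. Given odd integers $\kappa_1,\dots,\kappa_m\ge3$, define on $R^m$
$$g(t)=-\big((1+t_j)p+t_j^{\kappa_j}q\big)_{j=1}^m,\qquad f(t)=\sum_{j=1}^mt_j.$$
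By the proof of Theorem 4.3, $g$ is $H$-pseudoconvex and $F=R^m_+$. The minimum is at $a=0$, and $\dim E=2m$.

If $\lambda\in E^*$ and $\lambda g(0)=0$, then $\lambda$ vanishes on each copy of $p$. So $\lambda g(t)=-\sum\beta_jt_j^{\kappa_j}$ with $\beta_j\ge0$. This has no linear or mixed terms. Each $\xi_i$ in (5) is therefore a multiple of a single coordinate $t_j$, with $k_i=\kappa_j$. The inequality in (5) requires $\sum\xi_i=-\sum t_j$, so every coordinate occurs. Thus every solution of (5) has exactly $m=\frac12\dim E$ terms, of orders $\kappa_1,\dots,\kappa_m$.
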